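\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corl}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Necessary and sufficient stability conditions and exact decay rates for a class of nonlinear time-changed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies autonomous, globally Lipschitz systems driven by the natural time $t$, the inverse $E_t$ of a $\beta$-stable subordinator, and an independent Brownian motion run on the clock $E_t$. For any $p>0$, under a growth condition on the flow of the $\dd t$-drift, such a system is shown to be $p$th moment asymptotically stable if and only if an associated jump diffusion is $p$th moment exponentially stable. Stability then holds for sample paths too. It survives nonlinear perturbations of the $\dd E_t$ and noise terms whose gain is small on time average. For a linear $\dd t$-drift $Ax$ the growth condition is itself necessary. In that case the $p$th moment of a stable system decays either exponentially or, for initial values outside a proper subspace, at the exact order $t^{pm-\beta}$, where $m+1$ is the size of the largest Jordan block of $A$ on the imaginary axis. For linear systems with arbitrary constant matrices, sample-path stability is also characterized, and moment stability of even order is reduced to a matrix test.
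\end{abstract}

\section{Introduction}

Systems that alternate between activity and long periods of rest appear in subdiffusion, chemical kinetics and finance. A stochastic calculus for them is developed in \cite{Kob}. This paper concerns the system
\begin{equation}\label{sys}
\begin{aligned}
\dd X(t)={}&a(X(t))\,\dd t+\{b(X(t))+f(t,E_t,X(t))\}\,\dd E_t\\
&+\{\sigma(X(t))+h(t,E_t,X(t))\}\,\dd B_{E_t},\qquad X(0)=x_0\in\R^d .
\end{aligned}
\end{equation}
Here $E_t=\inf\{u>0:U(u)>t\}$, where $U$ is the subordinator with $\E e^{-sU(u)}=e^{-us^\beta}$, $0<\beta<1$, and $B$ is a $k$-dimensional Brownian motion independent of $U$. The coefficients $a,b,\sigma$ are globally Lipschitz and vanish at $0$. The pair $(f,h)$ is a perturbation with locally integrable \emph{gain} $g\ge0$, and $\bar g$ is the mean gain:
\begin{equation}\label{gain}
|f(t,u,x)|\le g(u)|x|,\qquad |h(t,u,x)|^2\le g(u)|x|^2,\qquad
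\bar g:=\limsup_{u\to\infty}\frac1u\int_0^u g(v)\,\dd v .
\end{equation}

The stability theory of such systems begins with Wu \cite{Wu}. The main theorem there, Theorem 3.1, takes $a=0$, $\sigma=h=0$, $b(x)=Fx$ with $F$ Hurwitz, and $\int_0^\infty g<\infty$. It gives exponential sample-path stability and a Mittag-Leffler upper bound on the moments. Two companion theorems treat a Hurwitz $\dd t$-drift and, in mean square, a noise perturbation.

Lyapunov criteria were then obtained in \cite{Wu2} and, with L\'evy noise, by Nane and Ni \cite{NN1,NN2}, who pointed out the dominant role of the $\dd t$-drift in path stability. Further criteria for exponential and polynomial stability are given in \cite{ZY,ZLL,Liu}, and the introduction of \cite{Chen} surveys the subject. Some of these papers allow jumps, delays or superlinear coefficients, which are not considered here. Their conditions are sufficient ones. When $a\ne0$, the criteria of \cite{Wu2,NN1,NN2} bound the $\dd t$-part and the $\dd E_t$-part separately, and the duality of \cite{Kob} with an It\^o equation is not available. Exact moment criteria are known for the related class of linear systems with renewal impulses or semi-Markov switching \cite{AHS,OM}. To our knowledge, none has been given for \eqref{sys} with nonlinear or non-commuting coefficients.

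In this paper both clocks are combined in one jump diffusion $Y$, defined in Lemma~\ref{dual}. This leads to three results.
\begin{itemize}
\item Under the growth condition \eqref{G} on the flow of $a$, the unperturbed system is $p$th moment asymptotically stable if and only if $Y$ is $p$th moment exponentially stable. Both conclusions of \cite[Theorem 3.1]{Wu} then hold for \eqref{sys} whenever $\bar g$ is small, with a random constant in the sample-path bound (Theorem~\ref{main}).
\item For $a(x)=Ax$ no growth condition has to be assumed. When a stable system has $A$ non-Hurwitz, the leading term of $\E|X(t)|^p$ is found (Theorem~\ref{rate}).
\item When $a,b,\sigma$ are all linear, sample-path stability is characterized (Theorem~\ref{path}), and for even $p$ the moment criterion is an explicit matrix test (Corollary~\ref{even}).
\end{itemize}
Corollary~\ref{wu} specializes the results to the three systems of \cite{Wu}. Remark~\ref{example} gives a stable system in which neither drift is asymptotically stable on its own.

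\section{Preliminaries}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\ell$ is a common Lipschitz constant of $a,b,\sigma$. The flow of $\dot x=a(x)$ is denoted by $\varphi_r$. It is $e^{\ell r}$-Lipschitz, and $e^{-\ell r}|y|\le|\varphi_r(y)|\le e^{\ell r}|y|$.

Two filtrations are used, both with the usual augmentation. The $\sigma$-field $\mathcal H_u$ is generated by $U$ and $B$ on $[0,u]$. The larger $\sigma$-field $\mathcal F_u$ is generated by the whole path of $U$ and by $B$ on $[0,u]$.

The functions $f,h$ are Borel, satisfy \eqref{gain}, and are locally Lipschitz in the following sense. For each $R$ there is $\ell_R\in L^1[0,R]$ such that
\[
|f(t,u,x)-f(t,u,y)|\le\ell_R(u)|x-y|,\qquad |h(t,u,x)-h(t,u,y)|^2\le\ell_R(u)|x-y|^2
\]
for $t,u,|x|,|y|\le R$. By the standard theory of equations driven by semimartingales \cite[Chapter XIV]{Jacod}, Eq.~\eqref{sys} has a unique global continuous $(\mathcal F_{E_t})$-adapted solution. No estimate below depends on $\ell_R$. The \emph{unperturbed system} is \eqref{sys} with $f=0$ and $h=0$.

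\begin{lem}[Change of variable \cite{Kob}]\label{cov}
Let $H_1,H_2$ be $(\mathcal F_{E_t})$-predictable and integrable with respect to $E_t$ and $B_{E_t}$, respectively. Then almost surely, for all $t$,
\[
\int_0^tH_1(s)\,\dd E_s+\int_0^tH_2(s)\,\dd B_{E_s}
=\int_0^{E_t}H_1(U(v-))\,\dd v+\int_0^{E_t}H_2(U(v-))\,\dd B_v .
\]
\end{lem}

The L\'evy measure of $U$ and its tail are
\[
\nu(\dd r)=\frac{\beta r^{-1-\beta}}{\Gamma(1-\beta)}\,\dd r,\qquad
\bar\nu(r)=\frac{r^{-\beta}}{\Gamma(1-\beta)} .
\]
The next lemma collects standard facts; its last part is a form of the exponential formula for Poisson point processes.

\begin{lem}[{\cite[Chapters O and III]{Bertoin}}]\label{sub}
\leavevmode
\begin{enumerate}
\item[(1)] $U$ is strictly increasing and is the sum of its jumps $\Delta U(u)$. Almost surely $E_t\to\infty$ and $E_t/t\to0$. For each $t>0$, $\Prob(U(E_t)>t)=1$.
\item[(2)] (Compensation formula.) If $H(u,r)\ge0$ is $(\mathcal H_u)$-predictable, then
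\[
\E\sum_{u:\,\Delta U(u)>0}H(u,\Delta U(u))=\E\int_0^\infty\!\!\int_0^\infty H(u,r)\,\nu(\dd r)\,\dd u .
\]
\item[(3)] Let $\theta\ge1$ be Borel with $\theta(0)=1$ and $\int(\theta-1)\,\dd\nu<\infty$. Then $\prod_{u\le L}\theta(\Delta U(u))$ has finite mean. Under the probability measure with density proportional to this product, $U$ is on $[0,L]$ a driftless subordinator with L\'evy measure $\theta\nu$.
\end{enumerate}
\end{lem}

\begin{lem}[\cite{FK}]\label{fk}
Let $M_1,M_2,\dots$ be i.i.d.\ random matrices with $\E\log^+\|M_1\|<\infty$. Then $n^{-1}\E\log\|M_n\cdots M_1\|$ converges to some $\gamma\in[-\infty,\infty)$, and $n^{-1}\log\|M_n\cdots M_1\|\to\gamma$ almost surely.
\end{lem}

The following notions are those of \cite{Wu}, except that the sample-path bound is written on the clock $E_t$ and may have a random constant, because noise is present.

\begin{defn}
A system with solution $X$ is called
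\begin{enumerate}
\item[(1)] exponentially sample-path stable if there is $\lambda>0$ such that $\sup_te^{\lambda E_t}|X(t)|<\infty$ almost surely for each $x_0$;
\item[(2)] $p$th moment asymptotically stable if $\E|X(t)|^p\le\psi(t)|x_0|^p$ for all $t$ and $x_0$, where $\psi$ is bounded and $\psi(t)\to0$ as $t\to\infty$;
\item[(3)] $p$th moment exponentially stable if (2) holds with $\psi(t)=Ce^{-\lambda t}$ for some $C,\lambda>0$.
\end{enumerate}
\end{defn}

\noindent\textbf{Notation:} For a real $d\times d$ matrix $A$, let $\alpha$ be the largest real part of an eigenvalue, so that $A$ is Hurwitz when $\alpha<0$. Let $\alpha+i\omega_j$ be the distinct eigenvalues with real part $\alpha$, let $P_j$ be their spectral projections, and let $m+1$ be the largest size of their Jordan blocks. Put
\[
\Pi(t)=\frac1{m!}\sum_je^{i\omega_jt}\big(A-(\alpha+i\omega_j)I\big)^mP_j,\qquad t\in\R .
\]
The summands have ranges in independent subspaces. Hence $\Pi(0)\ne0$, and the Jordan form gives
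\begin{equation}\label{jordan}
\lim_{t\to\infty}\big\|t^{-m}e^{-\alpha t}e^{tA}-\Pi(t)\big\|=0,\qquad
C^{-1}|\Pi(0)y|\le|\Pi(t)y|\le C|\Pi(0)y| .
\end{equation}
The constant $C$ may change from line to line. It never depends on the initial value, on $t$, or on a running index.

\section{Stability analysis of systems with two clocks}

Two tools are developed first: a duality that allows a $\dd t$-drift, and a Gronwall-type estimate conditional on the clock.

\begin{lem}\label{dual}
Let $X$ solve \eqref{sys} and put $Z(u)=X(U(u))$. Then $Z$ is $(\mathcal H_u)$-adapted and is the unique solution of
\begin{equation}\label{Z}
\begin{aligned}
Z(u)=x_0&+\int_0^u\{b(Z(v))+f(U(v),v,Z(v))\}\,\dd v+\int_0^u\{\sigma(Z(v))+h(U(v),v,Z(v))\}\,\dd B_v\\
&+\sum_{v\le u}\{\varphi_{\Delta U(v)}(Z(v-))-Z(v-)\}.
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{interp}
X(t)=\varphi_{t-U(u-)}(Z(u-))\qquad\text{for }U(u-)\le t\le U(u),
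\end{equation}
and for $p,t>0$,
\begin{align}
\E|X(t)|^p&=\E\int_0^\infty\one_{\{U(u)<t\}}\,\bar\nu(t-U(u))\,|\varphi_{t-U(u)}(Z(u))|^p\,\dd u,\label{exit1}\\
\E|Z(E_t)|^p&=\E\int_0^\infty\one_{\{U(u)<t\}}\int_{t-U(u)}^\infty|\varphi_r(Z(u))|^p\,\nu(\dd r)\,\dd u.\label{exit2}
\end{align}
When $f=0$ and $h=0$, Eq.~\eqref{Z} is called the \emph{dual system}. Its solution, written $Y(u)=Y(u;x_0)$, is a time-homogeneous strong Markov process for $(\mathcal H_u)$.
\end{lem}

\begin{proof}
On $[U(u-),U(u)]$ the clock $E_t$ equals $u$, so $\dot X=a(X)$ there. This is \eqref{interp}. By Lemma~\ref{sub}(1), the jump intervals cover $[0,U(u)]$ up to a null set. Hence $\int_0^{U(u)}a(X(t))\,\dd t$ equals the sum in \eqref{Z}. Lemma~\ref{cov} at $t=U(u)$ gives the other two terms.

The map $y\mapsto\varphi_r(y)-y$ has Lipschitz constant at most $e^{\ell r}-1$, and these constants are summable over the jumps of $U$ in any bounded interval. So \eqref{Z} has a pathwise unique solution in each of the two filtrations. The $(\mathcal H_u)$-solution is also an $(\mathcal F_u)$-solution, and therefore equals $Z$. The strong Markov property of $Y$ follows as usual from uniqueness, since $(U,B)$ is a L\'evy process.

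For fixed $t>0$, almost surely exactly one jump time satisfies $U(u-)\le t<U(u-)+\Delta U(u)$, namely $u=E_t$. Use \eqref{interp} to write $|X(t)|^p$ and $|Z(E_t)|^p$ as sums over the jump times with this property. The compensation formula then gives \eqref{exit1} and \eqref{exit2}.
\end{proof}

For $\eta\in\R$ and $0\le v\le w$, define
\[
\kappa_\eta(r)=\sup_{0\le s\le r}\ \sup_{y\ne0}\frac{e^{\eta s}|\varphi_s(y)|}{|y|},\qquad
D_\eta(v,w)=\prod_{v<u\le w}\kappa_\eta(\Delta U(u)).
\]
The product converges because $1\le\kappa_\eta(r)\le e^{(\ell+|\eta|)r}$.

\begin{lem}\label{gron}
Let $p>0$, $q=\max(p,2)$, $0\le v<w$ and $\delta=\int_v^wg$. Let $Y^v$ solve the dual system on $[v,\infty)$ with $Y^v(v)=Z(v)$. There is $C$, depending only on $p$, $\ell$ and the dimensions, such that
\begin{align}
\E\Big[\sup_{U(v)\le t\le U(w)}e^{p\eta(t-U(v))}|X(t)|^p\,\Big|\,\mathcal F_v\Big]
&\le Ce^{C(w-v+\delta)}D_\eta(v,w)^p\,|Z(v)|^p,\label{gr1}\\
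\E\big[|Z(w)-Y^v(w)|^p\,\big|\,\mathcal F_v\big]
&\le C\delta^{p/q}e^{C(w-v+\delta)}e^{p\ell(U(w)-U(v))}|Z(v)|^p.\label{gr2}
\end{align}
\end{lem}

\begin{proof}
Write $\E'$ for expectation given $\mathcal F_v$. Under this conditioning $U$ and $Z(v)$ are fixed, and $B$ is still a Brownian motion after time $v$. Put
\[
W(u)=e^{\eta(U(u)-U(v))}D_\eta(v,u)^{-1}Z(u),\qquad v\le u\le w .
\]
The scalar factor is the exponential of an absolutely convergent sum of jumps. So $W$ has summable jumps, drift bounded by $(\ell+g)|W|$, and diffusion coefficient bounded by $(\ell+\sqrt g)|W|$. The definition of $\kappa_\eta$ gives $|W(u)|\le|W(u-)|$. By It\^o's formula,
\[
|W(u)|^q\le|Z(v)|^q+C\int_v^u(1+g)|W|^q\,\dd s+M(u),
\]
where $M$ is a continuous local martingale with $M(v)=0$ and $\dd\langle M\rangle\le C(1+g)|W|^{2q}\,\dd s$.

Stop when $|W|$ reaches a large level. The stopped process is bounded, since $|W|$ never jumps upwards. The Burkholder--Davis--Gundy and Young inequalities give
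\[
\E'\sup_{[v,u]}|M|\le\tfrac12\E'\sup_{[v,u]}|W|^q+C\int_v^u(1+g)\,\E'|W|^q\,\dd s .
\]
Apply Gronwall's inequality and remove the stopping to obtain
\begin{equation}\label{W}
\E'\sup_{[v,w]}|W|^q\le2e^{C(w-v+\delta)}|Z(v)|^q .
\end{equation}
Every $t\in(U(v),U(w)]$ lies in $[U(u-),U(u)]$ for some $u\in(v,w]$. By \eqref{interp},
\[
e^{\eta(t-U(v))}|X(t)|\le D_\eta(v,u)|W(u-)|\le D_\eta(v,w)\sup_{[v,w]}|W| .
\]
Now \eqref{W} and Jensen's inequality give \eqref{gr1}.

For \eqref{gr2} take $\eta=-\ell$, so that $D_\eta=1$, and put $Q(u)=e^{-\ell(U(u)-U(v))}(Z(u)-Y^v(u))$. Since $\varphi_r$ is $e^{\ell r}$-Lipschitz, $|Q|$ never jumps upwards. The drift of $Q$ is bounded by $\ell|Q|+g|W|$, and its diffusion coefficient by $\ell|Q|+\sqrt g\,|W|$. It\^o's formula and Young's inequality yield
\[
\E'|Q(u)|^q\le C\int_v^u(1+g)\,\E'|Q|^q\,\dd s+C\delta\,\E'\sup_{[v,w]}|W|^q .
\]
The left side is bounded on $[v,w]$ by \eqref{W}, applied to $Z$ and to $Y^v$. Gronwall's and Jensen's inequalities complete the proof.
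\end{proof}

The main theorem uses the following growth condition on the flow: for some $\mu\in[0,\beta)$ and $C<\infty$,
\begin{equation}\label{G}
|\varphi_r(y)|^p\le C\Big(\frac rT\Big)^{\mu}\,\frac1T\int_0^T|\varphi_s(y)|^p\,\dd s
\qquad\text{for all }r\ge T>0,\ y\in\R^d. \tag{G}
\end{equation}
If $|\varphi_r(y)|\le C|y|$ for all $r\ge0$ and $y$, then the flow property gives \eqref{G} with $\mu=0$ for every $p$. This covers $a=0$ and every $a$ with $\langle x,a(x)\rangle\le0$. Put
\[
\rho(u)=\sup_{x\ne0}\frac{\E|Y(u;x)|^p}{|x|^p}.
\]

\begin{thm}\label{main}
Let $p>0$ and assume \eqref{G}. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The unperturbed system is $p$th moment asymptotically stable.
\item[(b)] The dual system is $p$th moment exponentially stable.
\item[(c)] $\rho(L)<1$ for some $L>0$.
\item[(d)] There is $\varepsilon>0$ with the following property. For every perturbation with $\bar g<\varepsilon$ there are $C,\lambda>0$ such that, for all $x_0$ and $t$,
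\begin{equation}\label{bounds}
\E\sup_{s\ge0}e^{\lambda E_s}|X(s)|^p\le C|x_0|^p,\qquad
\E|X(t)|^p\le C(1+t)^{\mu-\beta}|x_0|^p .
\end{equation}
\end{enumerate}
In particular, the systems in (d) are exponentially sample-path stable and $p$th moment asymptotically stable. If (a)--(d) hold and also $|\varphi_r(y)|\le Ce^{-\eta r}|y|$ for some $\eta>0$ and all $r\ge0$ and $y$, then each of these systems satisfies, for some $C,\lambda>0$,
\begin{equation}\label{expo}
\E\sup_{t\ge0}e^{\lambda t}|X(t)|^p\le C|x_0|^p .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: (b) is equivalent to (c).} Condition \eqref{G} with $T=1$ gives $\kappa_0(r)^p\le C(1+r)^\mu$. Also $\kappa_0(r)^p-1=O(r)$ near $0$. As $\mu<\beta<1$, Lemma~\ref{sub}(3) applies with $\theta=\kappa_0^p$. Thus $\E D_0(0,L)^p<\infty$ for every $L$, and $\rho$ is locally bounded by \eqref{gr1}. The Markov property gives $\rho(u+v)\le\rho(u)\rho(v)$, and the equivalence follows.

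For later use, let $\Prob_L^*$ have density proportional to $D_0(0,L)^p$, and put $\nu^*=\kappa_0^p\nu$. The function $\chi_t(r)=\min(1,r/t)$ is subadditive, so
\begin{equation}\label{tilt}
\E_L^*\chi_t(U(L))\le L\int_0^\infty\chi_t(r)\,\nu^*(\dd r)\le CLt^{\mu-\beta},\qquad t\ge1 .
\end{equation}

\emph{Step 2: a contraction over blocks of operational time.} Assume (b), and fix $L$ with $2^p\rho(L)\le e^{-4}$. Write $D=D_0(0,L)$, $\E_n=\E[\,\cdot\,|\mathcal H_{nL}]$, and
\begin{gather*}
\delta_n=\int_{nL}^{(n+1)L}g,\qquad \xi_n=U((n+1)L)-U(nL),\\
z_n=|Z(nL)|^p,\qquad S_n=\sup_{U(nL)\le t\le U((n+1)L)}|X(t)|^p .
\end{gather*}
Note that $z_{n+1}\le S_n$. The increments of $U$ after $nL$ are $\mathcal F_0$-measurable and independent of $\mathcal H_{nL}$. Hence \eqref{gr1} gives, for every Borel $\chi\ge0$,
\begin{equation}\label{block}
\E_n[S_n\chi(\xi_n)]\le C_0e^{C_0\delta_n}\,\E[D^p\chi(U(L))]\,z_n ,
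\end{equation}
where $C_0$ does not depend on the perturbation. For $R>0$ and $w=(n+1)L$,
\[
z_{n+1}\le2^p|Y^{nL}(w)|^p+2^p|Z(w)-Y^{nL}(w)|^p\one_{\{\xi_n\le R\}}+S_n\one_{\{\xi_n>R\}} .
\]
After enlarging $C_0$, Eqs.~\eqref{gr2} and \eqref{block} give
\[
\E_nz_{n+1}\le\Big\{e^{-4}+C_0e^{C_0\delta_n}\Big(\delta_n^{p/q}e^{p\ell R}+\E[D^p;U(L)>R]\Big)\Big\}z_n .
\]
Choose $R$ large and then $\delta_*\in(0,1]$ small, so that the expression in braces is at most $e^{-2}$ when $\delta_n\le\delta_*$. When $\delta_n>\delta_*$, use \eqref{block} with $\chi=1$ instead. For a large enough $C_1\ge C_0$, independent of the perturbation, both cases give
\begin{equation}\label{contract}
\E_nz_{n+1}\le e^{-2+C_1\delta_n}z_n .
\end{equation}

\emph{Step 3: (b) implies (d).} Take $\varepsilon=1/(C_1L)$. If $\bar g<\varepsilon$, then $C_1(\delta_0+\dots+\delta_n)\le n+C$ for all $n$. So \eqref{block} and \eqref{contract} yield
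\begin{equation}\label{Sn}
\E S_n\le Ce^{-n}|x_0|^p .
\end{equation}
On the $n$th block $E_t\le(n+1)L$. Summing over $n$ gives the first bound in \eqref{bounds} with $\lambda=1/(2L)$, and hence the second bound for $t\le1$.

Let $t\ge1$ and $j\le n$. Estimate $\E[S_n\chi_t(\xi_j)]$ by conditioning successively on $\mathcal H_{nL},\dots,\mathcal H_0$. Use \eqref{block} on blocks $n$ and $j$, together with $z_{j+1}\le S_j$, and use \eqref{contract} on all other blocks. By \eqref{tilt},
\[
\E[S_n\chi_t(\xi_j)]\le Ct^{\mu-\beta}e^{-n}|x_0|^p .
\]
On the event $\{U(nL)\le t<U((n+1)L)\}$ one has $|X(t)|^p\le S_n$ and $\sum_{j\le n}\chi_t(\xi_j)\ge1$. Therefore
\begin{equation}\label{piece}
\E\big[|X(t)|^p;\,U(nL)\le t<U((n+1)L)\big]\le C(n+1)e^{-n}t^{\mu-\beta}|x_0|^p .
\end{equation}
Summing over $n$ proves (d).

Suppose also that $|\varphi_r(y)|\le Ce^{-\eta r}|y|$. Then $\kappa_\eta$ is bounded, so $\E D_\eta(0,L)^p<\infty$. Let $S_n'$ be the supremum of $e^{p\eta t}|X(t)|^p$ over the $n$th block. Iterating \eqref{gr1} gives $\E S_n'\le Ce^{C_2n}|x_0|^p$ for some $C_2$. For $\vartheta\in(0,1)$, H\"older's inequality and \eqref{Sn} give
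\[
\E\sup_te^{\vartheta p\eta t}|X(t)|^p\le\sum_n(\E S_n)^{1-\vartheta}(\E S_n')^{\vartheta}
\le C|x_0|^p\sum_ne^{-(1-\vartheta)n+\vartheta C_2n}.
\]
The series converges for small $\vartheta$, which proves \eqref{expo}.

\emph{Step 4: a comparison for the overshoot.} Clearly (d) implies (a). It remains to deduce (c) from (a), so let $f=0$ and $h=0$. For $s>0$ put
\[
H_s(y)=\int_0^\infty se^{-sr}\bar\nu(r)|\varphi_r(y)|^p\,\dd r,\qquad
J_s(y)=\int_0^\infty(1-e^{-sr})|\varphi_r(y)|^p\,\nu(\dd r).
\]
Since $|\varphi_r(y)|\ge e^{-\ell r}|y|$, one has $|y|^p\le C_sH_s(y)$ for some finite $C_s$. The key inequality is
\begin{equation}\label{key}
J_s(y)\le C_3H_s(y),\qquad\text{with $C_3$ independent of $s$ and $y$.}
\end{equation}
To prove it, split $J_s$ at $T=1/s$. For $r\le T$, the identity $r\,\nu(\dd r)=\beta\bar\nu(r)\,\dd r$ gives
\[
(1-e^{-sr})\,\nu(\dd r)\le e\beta\,se^{-sr}\bar\nu(r)\,\dd r .
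\]
For $r>T$, condition \eqref{G} and the monotonicity of $\bar\nu$ give
\[
\int_T^\infty|\varphi_r(y)|^p\,\nu(\dd r)\le\frac{C\beta}{\beta-\mu}\,\bar\nu(T)\,s\int_0^T|\varphi_r(y)|^p\,\dd r
\le\frac{Ce\beta}{\beta-\mu}H_s(y).
\]
This proves \eqref{key}.

Let $\psi$ be the function in (a), and put $\hat\psi(s)=\int_0^\infty se^{-st}\psi(t)\,\dd t$. Then $\hat\psi(s)\to0$ as $s\to0$. Fix $s$ with $C_3\hat\psi(s)\le\frac12$. Integrating \eqref{exit1} against $se^{-st}\,\dd t$ gives
\[
\E\int_0^\infty e^{-sU(u)}H_s(Y(u))\,\dd u\le\hat\psi(s)|x_0|^p .
\]
By \eqref{exit2}, \eqref{key} and Tonelli's theorem,
\begin{align}
\int_0^\infty se^{-st}\,\E|Y(E_t)|^p\,\dd t&=\E\int_0^\infty e^{-sU(u)}J_s(Y(u))\,\dd u\le\tfrac12|x_0|^p,\label{reg1}\\
\int_0^\infty se^{-st}\,\E\int_0^{E_t}|Y(u)|^p\,\dd u\,\dd t&=\E\int_0^\infty e^{-sU(u)}|Y(u)|^p\,\dd u\le C_s\hat\psi(s)|x_0|^p.\label{reg2}
\end{align}

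\emph{Step 5: (a) implies (c).} Let $V_N=\sup_{x\ne0}|x|^{-p}\int_0^N\E|Y(u;x)|^p\,\dd u$, which is finite by Step 1. Each $E_t$ is a finite $(\mathcal H_u)$-stopping time. The strong Markov property gives
\[
\int_0^N\E|Y(u)|^p\,\dd u\le\E\int_0^{E_t}|Y(u)|^p\,\dd u+V_N\,\E|Y(E_t)|^p .
\]
Integrate against $se^{-st}\,\dd t$ and use \eqref{reg1} and \eqref{reg2}. This gives $V_N\le C_s\hat\psi(s)+V_N/2$, so $V:=\sup_NV_N<\infty$.

For $v\le u$ one has $\E|Y(u)|^p\le\rho(u-v)\,\E|Y(v)|^p$. Integrating over $v\in[u-1,u]$ gives $\rho(u)\le V\sup_{[0,1]}\rho$ for $u\ge1$, so $\rho$ is bounded. Integrating over $v\in[0,u]$ then gives $u\rho(u)\le V\sup\rho$. Hence $\rho(u)<1$ for large $u$.
\end{proof}

In the next theorem the $\dd t$-drift is linear, while $b$ and $\sigma$ may still be nonlinear.

\begin{thm}\label{rate}
Let $a(x)=Ax$ for an arbitrary real matrix $A$, and let $p>0$.
\begin{enumerate}
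\item[(1)] For every perturbation and every $x_0$ with $\Pi(0)x_0\ne0$,
\[
\liminf_{t\to\infty}t^{\beta-pm}e^{-p\alpha t}\,\E|X(t)|^p>0 .
\]
\item[(2)] The unperturbed system is $p$th moment asymptotically stable if and only if $\rho(L)<1$ for some $L$ and
\begin{equation}\label{spec}
\alpha<0,\qquad\text{or}\qquad\alpha=0\ \text{ and }\ pm<\beta .
\end{equation}
Condition \eqref{spec} implies \eqref{G}, with $\mu=0$ in the first case and $\mu=pm$ in the second.
\item[(3)] Suppose the conditions in (2) hold and $\bar g<\varepsilon$, with $\varepsilon$ as constructed in Theorem~\ref{main}. If $\alpha<0$, then \eqref{expo} holds. If $\alpha=0$, then as $t\to\infty$
\begin{equation}\label{asym}
\E|X(t)|^p=\frac{t^{pm-\beta}}{\Gamma(1-\beta)}\Big(\int_0^\infty\E\big|\Pi(t-U(u))Z(u)\big|^p\,\dd u+o(1)\Big).
\end{equation}
The integral is bounded in $t$, and it is bounded away from zero if $\Pi(0)x_0\ne0$.
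\end{enumerate}
\end{thm}

\begin{proof}
(1) By \eqref{exit1}, \eqref{jordan} and Fatou's lemma, the lower limit is at least
\[
C^{-1}\,\E\int_0^\infty e^{-p\alpha U(u)}|\Pi(0)Z(u)|^p\,\dd u .
\]
This is positive because $Z$ is right-continuous and $Z(0)=x_0$.

(2) Part (1) shows that \eqref{spec} is necessary. By Theorem~\ref{main}, it remains to show that \eqref{spec} implies \eqref{G}. For $\alpha<0$ this holds because $e^{rA}$ is bounded.

Let $\alpha=0$. The spectral projections of $A$ are bounded and commute with $e^{rA}$. So it suffices to prove \eqref{G} for $y$ in one complex generalized eigenspace. If the eigenvalue has negative real part, then $e^{rA}$ is bounded on this space. If it is purely imaginary, then $|e^{rA}y|=|\pi(r)|$ for a $\mathbb C^d$-valued polynomial $\pi$ of degree at most $m$. On the finite-dimensional space of such polynomials, the functional $(\int_0^1|\pi|^p)^{1/p}$ is continuous, homogeneous, and positive away from $0$. It therefore dominates the coefficients of $\pi$ up to a constant, and
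\[
|\pi(x)|^p\le Cx^{pm}\int_0^1|\pi(s)|^p\,\dd s,\qquad x\ge1 .
\]
Applying this to $\pi(T\,\cdot)$ at $x=r/T$ gives \eqref{G} with $\mu=pm$.

(3) The case $\alpha<0$ is contained in Theorem~\ref{main}. Let $\alpha=0$ and $\mu=pm$. By \eqref{Sn}, $\int_0^\infty\E|Z(u)|^p\,\dd u<\infty$. With \eqref{jordan}, this gives both assertions about the integral in \eqref{asym}.

Fix $\vartheta\in(0,\frac14)$ and let $O_t=\{U(E_t-)>\vartheta t\}$. The argument for \eqref{exit1} gives
\[
t^{\beta-\mu}\,\E[|X(t)|^p;O_t^c]
=\E\int_0^\infty\one_{\{U(u)\le\vartheta t\}}\,t^{\beta-\mu}\bar\nu(t-U(u))\,|e^{(t-U(u))A}Z(u)|^p\,\dd u .
\]
For $t\ge1$ the integrand is at most $C|Z(u)|^p$. By \eqref{jordan}, its difference from $|\Pi(t-U(u))Z(u)|^p/\Gamma(1-\beta)$ tends to zero pointwise. Dominated convergence gives the main term of \eqref{asym}, for each $\vartheta$. It remains to show that
\begin{equation}\label{rest}
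\lim_{\vartheta\to0}\ \limsup_{t\to\infty}\ t^{\beta-\mu}\,\E[|X(t)|^p;O_t]=0 .
\end{equation}

Take $L$ as in Step 2 of the proof of Theorem~\ref{main}, and fix an integer $N\ge1$. Use \eqref{piece} on $\{U(NL)\le t\}$. On its complement use \eqref{gr1} over $[0,NL]$, noting that the events involved are $\mathcal F_0$-measurable. With $\Prob^*=\Prob^*_{NL}$, this gives
\[
\E[|X(t)|^p;O_t]\le|x_0|^p\Big(Ct^{\mu-\beta}\sum_{n\ge N}(n+1)e^{-n}+C_N\,\Prob^*\big(O_t,\ U(NL)>t\big)\Big).
\]
On the last event, the stopping time $\tau=E_{\vartheta t}$ satisfies $\tau<E_t\le NL$, $U(\tau-)\le\vartheta t$ and $U(\tau)\le t$. There are two cases.
\begin{itemize}
\item If $U(\tau)>(1-\vartheta)t$, then $U$ has a jump of size in $((1-2\vartheta)t,t]$ before time $NL$. The $\Prob^*$-probability of this is at most $NL\,\nu^*(((1-2\vartheta)t,t])\le CNL\vartheta t^{\mu-\beta}$.
\item Otherwise $U(NL)-U(\tau)>\vartheta t$. By the strong Markov property, the $\Prob^*$-probability of this is at most $\Prob^*(U(NL)>\vartheta t)^2$. By \eqref{tilt}, it is $O(t^{2(\mu-\beta)})$ for fixed $\vartheta$ and $N$.
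\end{itemize}
Let $t\to\infty$, then $\vartheta\to0$, and then $N\to\infty$. This proves \eqref{rest}.
\end{proof}

\begin{corl}\label{wu}
Let $F$ be Hurwitz, $p>0$ and $\bar g=0$.
\begin{enumerate}
\item[(1)] The system $\dd X=FX\,\dd E_t+f\,\dd E_t+h\,\dd B_{E_t}$ is exponentially sample-path stable and $p$th moment asymptotically stable. For every $x_0\ne0$,
\[
\lim_{t\to\infty}t^\beta\,\E|X(t)|^p=\frac1{\Gamma(1-\beta)}\int_0^\infty\E|Z(u)|^p\,\dd u\in(0,\infty).
\]
\item[(2)] The system $\dd X=FX\,\dd t+f\,\dd E_t+h\,\dd B_{E_t}$ satisfies \eqref{expo}.
\end{enumerate}
Conversely, for every gain $g$ with $\bar g>0$ there are a Hurwitz $F$ and a perturbation with gain $g$ for which the system in (1) has unbounded sample paths.
\end{corl}

\begin{proof}
In (1), $A=0$, $m=0$, $\Pi=I$ and $Y(u;x)=e^{uF}x$. In (2), $A=F$ and $Y(u;x)=e^{U(u)F}x$. In both cases $\rho(u)\to0$, so Theorems~\ref{main} and~\ref{rate} apply. For the converse take $0<c<\bar g$, $F=-cI$, $f=g(u)x$ and $h=0$. Then $X(t)=x_0\exp(-cE_t+\int_0^{E_t}g)$. This is unbounded for $x_0\neq0$, because $E_t$ takes every positive value.
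\end{proof}

\begin{rem}
The gains in Theorems 3.1--3.3 of \cite{Wu} are integrable, whereas Corollary~\ref{wu} allows, for instance, $g(u)=1/\log(2+u)$. In the setting of \cite[Theorem 3.1]{Wu} the process $Z$ is deterministic, so \eqref{Sn} also recovers the nonrandom constant in the sample-path bound. When $a=0$ and the perturbation does not depend on $t$, the passage from $Z$ to $X$ can also be made by conditioning on $E_t$, as in \cite[Corollary 3.1]{Wu}. That argument needs $Z$ to be independent of the clock, which fails when $a\ne0$, and it does not give the converse.
\end{rem}

Finally, suppose the unperturbed system is linear:
\begin{equation}\label{lin}
a(x)=Ax,\qquad b(x)=Fx,\qquad \sigma(x)=(G_1x,\dots,G_kx),
\end{equation}
with arbitrary real matrices. Let $\Phi(t)$ be its fundamental matrix and put $\Psi(u)=\Phi(U(u))$, so that $Y(u;x)=\Psi(u)x$. By It\^o's formula $\Phi$ is invertible, and $(\Phi^{-1})^{T}$ is the fundamental matrix of the system with matrices $-A^T$, $(-F+\sum_iG_i^2)^T$ and $-G_i^T$.

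For real $c_1,c_2$, the process $e^{-c_1t-c_2E_t}X(t)$ solves a system with matrices $A-c_1I$, $F-c_2I$ and $G_i$. Its perturbation is $e^{-c_1t-c_2u}(f,h)(t,u,e^{c_1t+c_2u}x)$, which has the same gain. Call this the \emph{shift by $(c_1,c_2)$}. The matrices
\[
M_n=e^{-\alpha(U(n)-U(n-1))}\Psi(n)\Psi(n-1)^{-1},\qquad n\ge1,
\]
are i.i.d. When $pm<\beta$, the shift by $(\alpha,0)$ satisfies \eqref{G}, so $\E\|M_1\|^p<\infty$ by Step 1 of the proof of Theorem~\ref{main}. Let $\gamma\in[-\infty,\infty)$ be the exponent given by Lemma~\ref{fk}.

\begin{thm}\label{path}
Assume \eqref{lin}.
\begin{enumerate}
\item[(1)] For each $c>\gamma$ there is $\varepsilon>0$ such that $\bar g<\varepsilon$ implies $\sup_te^{-\alpha t-cE_t}|X(t)|<\infty$ almost surely.
\item[(2)] Almost surely,
\[
\limsup_{t\to\infty}\frac{\log\|\Phi(t)\|}{t}=\alpha,\qquad
\limsup_{t\to\infty}\frac{\log\|\Phi(t)\|-\alpha t}{E_t}=\gamma .
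\]
\item[(3)] The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\Phi(t)\to0$ almost surely;
\item[(b)] either $\alpha<0$, or $\alpha=0$ and $\gamma<0$;
\item[(c)] the unperturbed system is $p$th moment asymptotically stable for some $p>0$;
\item[(d)] system \eqref{sys} is exponentially sample-path stable whenever $\bar g$ is sufficiently small.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
The following observation is used twice. Suppose $\alpha\le0$ and $\E\log\|\Psi(n)\|<0$ for some $n$, the value $-\infty$ being allowed. Small positive moments of $\|\Psi(n)\|$ are finite, and $(x^p-1)/p$ decreases to $\log x$ as $p\downarrow0$. So $\rho(n)\le\E\|\Psi(n)\|^p<1$ and $pm<\beta$ for small $p$. By Theorem~\ref{rate}(2), condition \eqref{G} and all four statements of Theorem~\ref{main} hold for such $p$.

(1) For large $n$, $\E\log\|e^{-cn}M_n\cdots M_1\|<0$. Apply the observation to the shift by $(\alpha,c)$ and use the first bound in \eqref{bounds}.

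(2) Both upper bounds follow from (1), since $E_t\to\infty$ and $E_t/t\to0$. The second lower bound follows from Lemma~\ref{fk} along $t=U(n)$.

For the first lower bound, apply (1) to $(\Phi^{-1})^T$. This gives $\|\Phi(t)^{-1}\|\le Ke^{c't}$ for a constant $c'$ and a finite random variable $K$. Since $\Psi(u)=e^{\Delta U(u)A}\Phi(U(u-))$ and $\|e^{rA}\|\ge e^{\alpha r}$,
\[
\log\|\Phi(U(u))\|\ge\alpha\,\Delta U(u)-c'U(u-)-\log K .
\]
It now suffices to recall why $\liminf_{u\to\infty}U(u-)/U(u)=0$ almost surely. For $\vartheta>0$, the probability of $\{U(E_n-)<\vartheta U(E_n)\}$ is positive by the compensation formula, and independent of $n$ by scaling. So with positive probability these events occur for infinitely many $n$. The lower limit is almost surely constant by Kolmogorov's zero-one law, and hence is at most $\vartheta$.

(3) Assume (a). Then $\alpha\le0$ by (2). If $\alpha=0$, then $M_n\cdots M_1\to0$ almost surely. Choose $N$ so that the events
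\[
\big\{\|M_{j+n}\cdots M_{j+1}\|\le\tfrac12\text{ for all }n\ge N\big\},\qquad j\ge0,
\]
have probability $\pi_0>0$. By the ergodic theorem, the indices $j$ for which they occur have density $\pi_0$. Taking every $N$th such index gives $j_1<j_2<\cdots$ with $j_{i+1}-j_i\ge N$ and $j_i/i\to N/\pi_0$. Then $\|M_{j_i}\cdots M_{j_1+1}\|\le2^{1-i}$, so $\gamma\le-(\pi_0/N)\log2<0$. This proves (b).

Assume (b). If $\alpha=0$, then $\E\log\|\Psi(n)\|<0$ for large $n$. If $\alpha<0$, then
\[
\E\log\|\Psi(1)\|=\alpha\,\E U(1)+\E\log\|M_1\|=-\infty .
\]
In both cases the observation gives (c). Theorems~\ref{rate}(2) and~\ref{main} show that (c) implies (d). Taking $f=0$ and $h=0$ in (d) gives (a).
\end{proof}

Let $p$ be a positive even integer. For a $d\times d$ matrix $M$, let $M^{(j)}$ act on $(\R^d)^{\otimes p}$ as $M$ on the $j$th factor and as the identity on the others. Put
\[
\mathbf A=\sum_{j}A^{(j)},\qquad
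\mathbf F=\sum_jF^{(j)}+\sum_{i=1}^k\sum_{j<l}G_i^{(j)}G_i^{(l)},\qquad
(s-\mathbf A)^\beta=\int_0^\infty\big(I-e^{-sr}e^{r\mathbf A}\big)\,\nu(\dd r).
\]
The last matrix is the usual fractional power, defined whenever $e^{-sr}e^{r\mathbf A}$ is bounded on $r\ge0$.

\begin{corl}\label{even}
Assume \eqref{lin} and let $p$ be a positive even integer. The unperturbed system is $p$th moment asymptotically stable if and only if $\sup_{t\ge0}\|e^{tA}\|<\infty$ and $\mathbf F-(-\mathbf A)^\beta$ is Hurwitz. Whether or not it is stable,
\begin{equation}\label{mle}
\limsup_{t\to\infty}\frac1t\log\E\|\Phi(t)\|^p=\inf\big\{s>p\alpha:\ \mathbf F-(s-\mathbf A)^\beta\text{ is Hurwitz}\big\}.
\end{equation}
\end{corl}

\begin{proof}
Since $p>\beta$, condition \eqref{spec} says exactly that $e^{tA}$ is bounded. Assume this. By \eqref{gr1} and Lemma~\ref{sub}(3), $\sup_{u\le L}\|\Psi(u)\|$ has moments of all orders. By It\^o's product rule, $\Psi^{\otimes p}$ has drift $\mathbf F\Psi^{\otimes p}$ and jumps $(e^{\Delta U(u)\mathbf A}-I)\Psi(u-)^{\otimes p}$, and its Brownian part is a true martingale. The compensation formula gives
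\[
\E\Psi(u)^{\otimes p}=\exp\big(u\{\mathbf F-(-\mathbf A)^\beta\}\big).
\]
The entries of $\Psi^{\otimes p}$ are bounded by $\|\Psi\|^p$ and include all the nonnegative numbers $\Psi_{ij}^p$. Hence $\|\E\Psi(u)^{\otimes p}\|$, $\E\|\Psi(u)\|^p$ and $\rho(u)$ are comparable, uniformly in $u$. The first assertion now follows from Theorem~\ref{rate}(2) and the equivalence of (b) and (c) in Theorem~\ref{main}.

Let $\Lambda$ be the left side of \eqref{mle}. Theorem~\ref{rate}(1) gives $\Lambda\ge p\alpha$. For $s>p\alpha$, apply the first assertion to the shift by $(s/p,0)$. It shows that $\mathbf F-(s-\mathbf A)^\beta$ is Hurwitz if and only if $e^{-st}\E\|\Phi(t)\|^p$ is bounded and tends to $0$. The matrix is Hurwitz for large $s$, because $s^{-\beta}(s-\mathbf A)^\beta\to I$. So $\E\|\Phi(t)\|^p$ is locally bounded. The matrix is therefore Hurwitz for every $s>\Lambda$ and for no $s\in(p\alpha,\Lambda)$.
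\end{proof}

\begin{rem}\label{example}
The interaction of the two clocks can create stability. Take $\beta=\frac12$, $\omega>0$ and
\[
\dd X=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix}X\,\dd t+\begin{pmatrix}1&0\\0&-3\end{pmatrix}X\,\dd E_t .
\]
For $p=2$, identify tensors with $2\times2$ matrices and put $c=\sqrt\omega$. The operator $\mathbf F-(-\mathbf A)^{1/2}$ equals $-2$ on antisymmetric matrices. On symmetric matrices, in the basis $I$, $\mathrm{diag}(1,-1)$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, it is
\[
\begin{pmatrix}-2&4&0\\4&-2-c&-c\\0&c&-2-c\end{pmatrix}.
\]
Its characteristic polynomial is $z^3+(2c+6)z^2+(2c^2+8c-4)z+4(c^2-2c-6)$. By the Routh--Hurwitz test, the system is mean-square asymptotically stable exactly when $\omega>8+2\sqrt7$. In that case $\E|X(t)|^2$ has exact order $t^{-1/2}$ for every $x_0\ne0$.

No criterion that asks for a positive definite Lyapunov function with nonpositive $\dd E_t$-derivative, as in \cite{Wu2}, can detect this. Such a function would make the saddle $\dot x=\mathrm{diag}(1,-3)x$ stable.
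\end{rem}

\begin{rem}
The theorems also limit what the $\dd E_t$ and noise terms can achieve. If $\alpha>0$, no choice of $F$ and $G_i$ makes the linear system sample-path stable. If $\alpha=0$ and $m\ge1$, no Lipschitz $b$ and $\sigma$ give $p$th moment asymptotic stability for $p\ge\beta/m$. This threshold is sharp. For $F=-I$ and $G_i=0$ one has $Y(u;x)=e^{-u}e^{U(u)A}x$, so $\rho(u)\le Ce^{-pu}\,\E(1+U(u))^{pm}\to0$ for every $p<\beta/m$.
\end{rem}

\section{Acknowledgments}

The problem and the stability notions come from Wu \cite{Wu}, and Lemma~\ref{dual} extends the duality of Kobayashi \cite{Kob}. Several other ideas are borrowed. Deterministic motion during waiting times, and the fractional operators to which it leads, appear in the theory of reaction--subdiffusion equations \cite{EFJS,Lawley}. Tensor powers are a standard device for even moments; see \cite{AHS,OM}. Comparison over blocks of fixed length is classical in the perturbation theory of exponentially stable equations, as is smallness in the mean; see \cite{Coppel,Khas} for background. The last paragraph of Step 5 is the argument of Datko \cite{Datko}, in the nonlinear form of Ichikawa \cite{Ichikawa}. The fact that a product of i.i.d.\ matrices tending to zero has a negative exponent, reproved in Theorem~\ref{path}(3), can be found in Bougerol and Picard \cite{BP}.

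\begin{thebibliography}{99}

\bibitem{Kob} K.~Kobayashi, Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations, J. Theoret. Probab. 24 (2011) 789--820.

\bibitem{Wu} Q.~Wu, Stability analysis for a class of nonlinear time-changed systems, arXiv:1602.07342.

\bibitem{Wu2} Q.~Wu, Stability of stochastic differential equations with respect to time-changed Brownian motions, arXiv:1602.08160.

\bibitem{NN1} E.~Nane, Y.~Ni, Stability of the solution of stochastic differential equation driven by time-changed L\'evy noise, Proc. Amer. Math. Soc. 145 (2017) 3085--3104.

\bibitem{NN2} E.~Nane, Y.~Ni, Path stability of stochastic differential equations driven by time-changed L\'evy noises, ALEA Lat. Am. J. Probab. Math. Stat. 15 (2018) 479--507.

\bibitem{ZY} X.~Zhang, C.~Yuan, Razumikhin-type theorem on time-changed stochastic functional differential equations with Markovian switching, Open Math. 17 (2019) 689--699.

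\bibitem{ZLL} M.~Zhu, J.~Li, D.~Liu, Exponential stability for time-changed stochastic differential equations, Acta Math. Appl. Sin. Engl. Ser. 37 (2021).

\bibitem{Liu} W.~Liu, Polynomial stability of highly non-linear time-changed stochastic differential equations, Appl. Math. Lett. 119 (2021).

\bibitem{Chen} J.~Chen, J.~Ye, J.~Chen, Z.~Wang, Strong convergence and Mittag-Leffler stability of stochastic theta method for time-changed stochastic differential equations, arXiv:2503.21653.

\bibitem{AHS} D.~Antunes, J.~P.~Hespanha, C.~Silvestre, Stability of impulsive systems driven by renewal processes, in: Proc. American Control Conference, 2009.

\bibitem{OM} M.~Ogura, C.~F.~Martin, Stability analysis of positive semi-Markovian jump linear systems with state resets, arXiv:1309.2720.

\bibitem{Jacod} J.~Jacod, Calcul Stochastique et Probl\`emes de Martingales, Lecture Notes in Mathematics 714, Springer, 1979.

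\bibitem{Bertoin} J.~Bertoin, L\'evy Processes, Cambridge University Press, 1996.

\bibitem{FK} H.~Furstenberg, H.~Kesten, Products of random matrices, Ann. Math. Statist. 31 (1960) 457--469.

\bibitem{EFJS} S.~Eule, R.~Friedrich, F.~Jenko, I.~M.~Sokolov, Continuous time random walks with internal dynamics and subdiffusive reaction-diffusion equations, arXiv:0809.1313.

\bibitem{Lawley} S.~D.~Lawley, Anomalous reaction-diffusion equations for linear reactions, arXiv:2008.11579.

\bibitem{Coppel} W.~A.~Coppel, Stability and Asymptotic Behavior of Differential Equations, Heath, 1965.

\bibitem{Khas} R.~Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.

\bibitem{Datko} R.~Datko, Extending a theorem of A.~M.~Liapunov to Hilbert space, J. Math. Anal. Appl. 32 (1970) 610--616.

\bibitem{Ichikawa} A.~Ichikawa, Equivalence of $L_p$ stability and exponential stability for a class of nonlinear semigroups, Nonlinear Anal. 8 (1984) 805--815.

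\bibitem{BP} P.~Bougerol, N.~Picard, Strict stationarity of generalized autoregressive processes, Ann. Probab. 20 (1992) 1714--1730.

\end{thebibliography}

\end{document}
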